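\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\mcA}{\mathcal A}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{dist}_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\Rounds}{\mathrm{Rounds}}
\DeclareMathOperator*{\E}{\mathbb E}

\title{On the power of partial adaptivity in statistical adversaries}
\author{Claude}
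\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Lange, Malik, and Tan showed that oblivious and adaptive additive adversaries are equivalent, at the price of a sample size that grows with $\log|\mcX|$, where $\mcX$ is the domain. We ask when this price can be avoided if the adversary sees only part of the sample. We describe such an adversary by a directed graph that records which data sources are hidden from which.

Our first result answers the question for every pair of finite graphs. If $G$ has a homomorphism to $H$, robustness against $G$ transfers to $H$ for free. Otherwise some task takes $O(1)$ samples against $G$, while {\sl every} algorithm needs $(\log|\mcX|)^{\Omega(1)}$ samples to beat random guessing against $H$. In particular, the number of rounds in which the data arrive gives a strict hierarchy, so does the number of isolated sources, and the levels of adaptivity contain every countable partial order.

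We then find where this lower bound stops. For tasks with $k$ hypotheses, $k+1$ isolated sources neutralize adaptivity with no dependence on the domain, and $k$ sources do not. For two hypotheses, an undirected graph does so if and only if it has an odd cycle.
\end{abstract}

\section{Introduction}

An additive adversary inserts points of its choice into a sample from a distribution over a domain $\mcX$. In Huber's model~\cite{Hub64} the adversary is {\sl oblivious}: its points are drawn from a distribution fixed in advance. An {\sl adaptive} adversary chooses them after reading the clean points. Blanc, Lange, Malik, and Tan~\cite{BLMT22} proved two results about this pair of models:
\begin{enumerate}
\item An $n$-sample algorithm that tolerates the oblivious adversary also tolerates the adaptive one, if it is run on a random subsample of a sample of size $O(n^4\log|\mcX|)$.
\item The factor $\log|\mcX|$ is necessary for this subsampling reduction.
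\end{enumerate}
Lechner, Bie, and Kamath~\cite{LBK25} later showed that no reduction can be independent of the domain.

Both lower bounds let the adversary read the whole sample, which it often cannot do. Data may be collected in rounds, with each round corrupted before the next is drawn. They may also come from separate sites, each with an attacker who sees only the local data. Intermediate adversaries are mentioned in~\cite{BLMT22}, and by the first result they are all equivalent once we pay for $\log|\mcX|$. One might hope that hiding enough of the sample makes this payment unnecessary.

\begin{question}\label{question}
Fix two levels of adaptivity. Can every algorithm that is robust at the first level be made robust at the second, with a sample size that does not depend on the domain?
\end{question}

\subsection{Our contributions}

\subsubsection{A graph that records who sees what}

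We describe a level of adaptivity by a finite directed graph whose vertices are data sources. All sources draw from the same distribution and are corrupted at the same rate. An arc $(u,v)$ means that the points inserted at $u$ are chosen {\sl without} seeing the clean points of $v$.

A single vertex with no loop is the fully adaptive adversary. The complete graph $K_r$ describes $r$ isolated sources, each with its own adaptive attacker. The transitive tournament $\Rounds_r$ describes data that arrive in $r$ rounds. Section~\ref{sec:models} has the definitions.

\subsubsection{No to Question~\ref{question}, unless there is a homomorphism}

A homomorphism from $G$ to $H$ is a map of vertices that sends arcs to arcs. It gives a trivial reduction: let each source of $G$ be played by its image. Our main result is that when this reduction is unavailable, there is no domain-independent reduction at all.

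\begin{theorem}[Dichotomy; formally Theorem~\ref{thm:hom-formal}]\label{thm:hom}
If $G$ has a homomorphism to $H$, then every task needs at most as many samples against $H$ as against $G$. Otherwise, some task is solved with $O(1)$ samples against $G$, while every algorithm needs $(\log|\mcX|)^{\Omega(1)}$ samples to beat random guessing against $H$.
\end{theorem}

The theorem holds at every noise rate in $(0,\frac12)$. The algorithm against $G$ even tolerates a higher rate than the attack on $H$ uses, and the ratio of the two rates is unbounded as the latter tends to zero. By~\cite{BLMT22}, $O(\log|\mcX|)$ samples suffice against $H$, so the lower bound is tight up to its exponent, which depends on $G$ and $H$.

Call $G$ at least as powerful as $H$ if robustness against $G$ transfers to $H$, with arbitrarily small extra error, at a cost independent of the domain. Theorem~\ref{thm:hom} identifies this order with the homomorphism order. This has several consequences.
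\begin{itemize}
\item The dependence on $|\mcX|$ in~\cite{BLMT22} survives any fixed number of isolated sources or rounds.
\item For every $r$, the $r$-round adversary is strictly more powerful than the $(r+1)$-round adversary. The same holds for $r$ and $r+1$ isolated sources.
\item Two isolated sources and three rounds are incomparable. In fact every countable partial order embeds in the levels of adaptivity, since it embeds in the homomorphism order of finite graphs~\cite{PT80,HN04}.
\item $G$ is at least as powerful as $K_r$ exactly when $G$ is $r$-colorable. Comparing two levels of adaptivity is therefore NP-complete.
\end{itemize}

\subsubsection{Yes to Question~\ref{question} when there are more sources than hypotheses}

The tasks behind Theorem~\ref{thm:hom} ask the algorithm to rule out one of $k$ composite hypotheses, where $k$ grows with the graphs. This growth is necessary, and for isolated sources we find the exact threshold.

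\begin{theorem}[Exactly $k+1$ sources; formally Theorem~\ref{thm:k-formal}]\label{thm:k}
If a task with $k$ hypotheses is solved with $n$ samples in Huber's model, then it is solved with $\poly(n,2^k)$ samples against $K_{k+1}$, whatever the domain. Against $K_k$, such a task can require $(\log|\mcX|)^{\Omega(1)}$ samples even when $n=O(1)$.
\end{theorem}

For ordinary hypothesis testing, then, three isolated sources remove the factor $\log|\mcX|$ and two do not. In this case we can classify all undirected graphs.

\begin{theorem}[Odd cycles; formally Theorem~\ref{thm:odd-formal}]\label{thm:odd}
For tasks with two hypotheses, robustness in Huber's model transfers to an undirected graph $H$ at a cost independent of the domain if and only if $H$ is not bipartite.
\end{theorem}

\subsection{Other related work}

\paragraph{Equivalences.} Blanc and Valiant~\cite{BV25} extended the reduction of~\cite{BLMT22} to a broad class of corruptions. They also treat two partially adaptive models by placing them between the extremes, which retains the dependence on $|\mcX|$. One of these is malicious noise~\cite{Val85}. Its number of rounds grows with the sample, so it is not one of our finite graphs. Vallinayagam, Pensia, and Jog~\cite{VPJ26} compare oblivious and adaptive contamination for testing between two known distributions. Our hypotheses are arbitrary classes of distributions.

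\paragraph{Separations.} The closest result to Theorem~\ref{thm:hom} is that of~\cite{LBK25}, who separate oblivious from fully adaptive additive noise for distribution learning on an infinite domain. This corresponds to the two ends of our order. Canonne, Hopkins, Li, Liu, and Narayanan~\cite{CHLLN23} give a polynomial gap between oblivious and fully adaptive contamination for Gaussian mean testing. Blanc, Huang, Malkin, and Servedio~\cite{BHMS25} separate malicious from nasty noise for efficient learners, under a cryptographic assumption. Our separations are unconditional.

\paragraph{Techniques.} Our hard tasks encode hidden states by random labels, as in garbled circuits~\cite{Yao86}. The encoding reveals the value of a function of several points and nothing else, which is the goal of private simultaneous messages~\cite{FKN94}. Our algorithms enumerate functions defined by a small subsample, an idea from dense graph testing~\cite{GGR98}, and then use a duality argument like the one for statistical queries in~\cite{BLMT22}. This step is close in spirit to the domain-independent bound for subtractive noise in~\cite{BV25}.

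\subsection{Discussion and future work}

\paragraph{Search versus decision.} For the subsampling filter it is enough to study algorithms with one output bit~\cite{BLMT22}, because the same filter serves every test. For domain-independent reductions the situation is different. The hierarchy $K_1,K_2,\dots$ collapses at $K_3$ for decision problems, and never collapses for general tasks.

\paragraph{Future work.} We do not determine the best exponent of $\log|\mcX|$ in Theorem~\ref{thm:hom}. It would be interesting to know whether it must tend to zero as the number of isolated sources grows. Our hard tasks are built for the purpose, and we do not know natural ones. Finally, the reductions in Theorems~\ref{thm:k} and~\ref{thm:odd} are sample efficient, but we make no claim about their running time.

\section{Preliminaries}

Domains and graphs are finite and nonempty. Graphs are directed and may have loops. An undirected graph is a loopless graph with a symmetric set of arcs. We write $[k]=\{1,\dots,k\}$ and $y_+=\max(y,0)$, and $\mcU(S)$ is the uniform distribution on a multiset $S$.

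Measures are nonnegative unless called signed. For a measure $W$, we write $|W|$ for its total mass and $W(g)=\sum_x W(x)g(x)$. Inequalities between measures are pointwise.

\begin{definition}[Tasks]
A \emph{task} is a collection of distributions over $\mcX$, each with a set of correct outputs. It has \emph{$k$ hypotheses} if the collection is split into classes $\mcC_1,\dots,\mcC_k$ and all distributions in $\mcC_j$ have the same set $Y_j$ of correct outputs. It is an \emph{exclusion task} if $Y_j=[k]\setminus\{j\}$.
\end{definition}

A random guess solves an exclusion task with error probability $1/k$. When $k=2$, exclusion is ordinary hypothesis testing. We use two standard facts.

\begin{fact}\label{fact:chi}
If a distribution $\mcP$ has density $p$ with respect to $\mcQ$, then $\TV(\mcP,\mcQ)\le\frac12\sqrt{\E_{\mcQ}[p^2]-1}$.
\end{fact}

\begin{fact}\label{fact:uc}
Let $\mcH$ be a finite nonempty set of functions $\mcX\to[0,1]$, and let $\mcG$ be the convex hull of $\mcH\cup-\mcH$. For every distribution $\mcD$,
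\[
\E_{S\sim\mcD^N}\Big[\sup_{g\in\mcG,\ \tau\in[-1,1]}\big|(\mcU(S)-\mcD)\big((g-\tau)_+\big)\big|\Big]=O\Big(\sqrt{\log(2|\mcH|)/N}\Big).
\]
\end{fact}

The first is Cauchy--Schwarz. The second follows from symmetrization, the contraction principle, and the maximal inequality for Rademacher sums~\cite{LT91}, since $(g-\tau)/2$ lies in the convex hull of $2|\mcH|+2$ functions bounded by $1$.

\section{Partially adaptive noise models}\label{sec:models}

\begin{definition}[$(G,\eta)$-adversary]
An $n$-sample algorithm fixes a source $\src(p)\in V(G)$ for each position $p\in[n]$. Each position is independently \emph{corrupted} with probability $\eta$, and is otherwise \emph{clean}. Clean positions hold independent draws from $\mcD$. The adversary fills a corrupted position $p$ with an arbitrary function of
\begin{enumerate}
\item the set of corrupted positions and a random string shared by all positions, and
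\item the points at the clean positions $p'$ for which $(\src(p),\src(p'))\notin E(G)$.
\end{enumerate}
The adversary knows $\mcD$ and the algorithm, but not the algorithm's coins. The algorithm receives the $n$ points in order. Its \emph{error} is its largest probability of an incorrect output, over all distributions in the task and all adversaries.
\end{definition}

We say that $u$ \emph{sees} $v$ if $(u,v)\notin E(G)$. The graph $K_r$ has all arcs $(u,v)$ with $u\ne v$, and $\Rounds_r$ has all arcs $(u,v)$ with $u<v$.

In \emph{Huber's model} with rate $\eta$, the sample is i.i.d.\ from $(1-\eta)\mcD+\eta\mcE$ for an arbitrary distribution $\mcE$. This is a $(G,\eta)$-adversary for every $G$.

\begin{fact}\label{fact:hom}
If $G$ has a homomorphism to $H$, then an $n$-sample algorithm with error at most $\delta$ against $(G,\eta)$-adversaries yields one against $(H,\eta)$-adversaries.
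\end{fact}

\begin{proof}
Compose $\src$ with the homomorphism. A position that was hidden from another remains hidden, so every adversary for the new algorithm is an adversary for the old one.
\end{proof}

\section{Proof of Theorem~\ref{thm:hom}: Without a homomorphism, the domain matters}

\subsection{Definitions and the formal statement of Theorem~\ref{thm:hom}}

\begin{definition}[$k$-separated]\label{def:sep}
We say that $G$ is \emph{$k$-separated} from $H$ if there is a $c>0$ with the following property. For all $\eta\in(0,\frac12)$ and $\delta\in(0,1)$ there is an $n$ such that every sufficiently large domain $\mcX$ carries an exclusion task with $k$ hypotheses for which:
\begin{enumerate}
\item Some $n$-sample algorithm has error at most $\delta$ against $(G,\eta')$-adversaries for all $\eta'\le\eta+c\delta(1-2\eta)$.
\item Every algorithm with at most $(\log|\mcX|)^c$ samples has error at least $\frac1k-\delta$ against $(H,\eta)$-adversaries.
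\end{enumerate}
\end{definition}

The first half of Theorem~\ref{thm:hom} is Fact~\ref{fact:hom}. Here is the second half.

\begin{theorem}[Formal version of Theorem~\ref{thm:hom}]\label{thm:hom-formal}
If $G$ has no homomorphism to $H$, then $G$ is $k$-separated from $H$ for some $k$ with $2\le k\le|V(G)|\cdot(|V(H)|+1)$.
\end{theorem}

\paragraph{Proof overview.} Data points play one of a constant number of roles, and the true hypothesis determines which roles occur in clean data. The adversary forges points in the other roles. A forged point carries an encrypted report about the points that it has seen. From one point of each role, the algorithm can decrypt a single verdict on their reports.

Against $G$, the algorithm can draw the roles from sources that prevent certain reports, and then the verdict is a false hypothesis. Against $H$, truthful reports give the same verdict under every hypothesis, however the roles are placed. The next definition isolates these two properties.

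\begin{definition}[Role game]\label{def:game}
A \emph{role game} with $k\ge2$ hypotheses consists of a finite set of roles $T\supseteq[k]$ and verdict functions $\Gamma_1,\dots,\Gamma_k:\{0,1,2\}^{T\times T}\to[k]$. Roles outside $[k]$ are \emph{common}. Under hypothesis $j$, the roles in $[k]\setminus\{j\}$ are \emph{forged} and all others are \emph{genuine}. We require that $\Gamma_j(r)$ depend only on the rows of $r$ whose roles are forged under $j$.
\begin{itemize}
\item The game is \emph{$G$-sound} if there is a map $\psi:T\to V(G)$ with two properties. First, $\psi(a)$ has an out-neighbor for each $a\in[k]$. Second, for each $j$, we have $\Gamma_j(r)\ne j$ whenever $r(a,b)=0$ for all forged $a$ and genuine $b$ with $(\psi(a),\psi(b))\in E(G)$.
\item For loopless $H$, the game is \emph{$H$-fooling} if for every $\phi:T\to V(H)$ the value $\Gamma_j(r^\phi)$ is the same for all $j$, where
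\[
r^\phi(a,b)=\begin{cases}2&\text{if }\phi(a)=\phi(b),\\ 1&\text{if }\phi(a)\ne\phi(b)\text{ and }\phi(a)\text{ sees }\phi(b),\\ 0&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{definition}

Theorem~\ref{thm:hom-formal} follows at once from the next two lemmas.

\begin{lemma}[From graphs to a game]\label{lem:game}
If $G$ has no homomorphism to $H$, then $H$ is loopless, and some role game with $|V(G)|\cdot(|V(H)|+1)$ roles is $G$-sound and $H$-fooling.
\end{lemma}

\begin{lemma}[From a game to a task]\label{lem:compile}
If a role game with $k$ hypotheses is $G$-sound and $H$-fooling, then $G$ is $k$-separated from $H$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:game}}

The graph $H$ has no loop and $G$ has an arc, since otherwise a constant map would be a homomorphism. Let $T=V(G)\times[|V(H)|+1]$, and let $\psi$ be the projection to $V(G)$. Identify with $[k]$ the roles $a$ for which $\psi(a)$ has an out-neighbor. There are at least two of them.

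Say that $a$ \emph{accuses} $b$ in a matrix $r$ if
\[
(\psi(a),\psi(b))\in E(G),\qquad r(a,b)\neq0,\qquad\text{and}\qquad r(a,a')=2\ \text{ for some }a'\ne a\text{ with }\psi(a')=\psi(a).
\]
Only roles in $[k]$ can accuse, and the accusations of $a$ depend only on row $a$. Let $B_j(r)$ be the set of roles accused by some role other than $j$. With addition cyclic on $[k]$, define
\[
\Gamma_j(r)=\begin{cases}\min(B_j(r)\cap[k])&\text{if }B_j(r)\cap[k]\ne\emptyset,\\ j+1&\text{if }B_j(r)=\emptyset,\\ 1&\text{otherwise.}\end{cases}
\]

\paragraph{The game is $G$-sound.} If $r$ satisfies the condition in Definition~\ref{def:game}, then no forged role accuses a genuine one. Hence $B_j(r)\subseteq[k]\setminus\{j\}$, and so $\Gamma_j(r)\ne j$.

\paragraph{The game is $H$-fooling.} Fix $\phi$. Suppose that $a$ accuses $b$ in $r^\phi$, and let $a'$ be as in the definition. Then $\phi(a')=\phi(a)$, so $a'$ accuses $b$ too. Every accused role thus has two accusers, and $B_j(r^\phi)$ does not depend on $j$.

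It remains to show that this set is nonempty. By the pigeonhole principle, for each $v\in V(G)$ two roles in $\psi^{-1}(v)$ have the same image under $\phi$. Fix two such roles and call their image $\chi(v)$. Since $\chi$ is not a homomorphism, there is an arc $(u,v)$ of $G$ such that $\chi(u)$ sees $\chi(v)$. The roles fixed for $u$ then accuse those fixed for $v$.\qed

\subsection{Proof of Lemma~\ref{lem:compile}}

\subsubsection{The task}

Let $t\ge|T|$ be a large power of two. The lower bound will apply to algorithms with at most $t$ samples. Set
\[
L=t^3,\qquad \Sigma=\{0,1,2\}\times\{0,\dots,t\},\qquad M=(L|\Sigma|)^{|T|^2},\qquad w=4tM\log_2t.
\]

\paragraph{Runs.} A \emph{state} $(y,s)\in\Sigma$ consists of a report $y$ and a counter $s$. A pair of states $((y,s),(y',s'))$ is \emph{legal} if $s'=s+\mathbf 1[y'\ne0]$. A \emph{run} is a sequence of states $\sigma_0,\dots,\sigma_L$ whose consecutive pairs are legal. Its report on $q\in[L]$ is the report of $\sigma_q$. The counter ensures that at most $t$ of these reports are nonzero. Conversely, any list of $L$ reports with at most $t$ nonzero entries comes from a unique run with $\sigma_0=(0,0)$.

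\paragraph{Agents.} A \emph{cell} is a triple $(a,i,q)\in T\times[L]\times\{0,\dots,L\}$. A \emph{key} $\lambda$ gives each cell an injection $\lambda_{a,i,q}:\Sigma\to\{0,1\}^w$, whose values are called labels. An \emph{agent} with role $a$ and index $i\in[L]$ is a tuple $(a,i,z_0,\dots,z_L)$ with each $z_q\in\{0,1\}^w$. It is \emph{valid} if there is a run with $z_q=\lambda_{a,i,q}(\sigma_q)$ for all $q$. That run is unique, and its reports are the agent's reports.

\paragraph{Planted inputs.} Fix a hypothesis $j$ and a key $\lambda$. We will evaluate hash functions on two kinds of input.
\begin{itemize}
\item A \emph{check input} has the form $(a,i,q,z,z')$ with $q\in[L]$. It is \emph{planted} if $z=\lambda_{a,i,q-1}(\sigma)$ and $z'=\lambda_{a,i,q}(\sigma')$ for a legal pair $(\sigma,\sigma')$. Its planted value is $1$.
\item A \emph{verdict input} has the form $((i_a)_{a\in T},(z_{ab})_{a,b\in T})$. It is \emph{planted} if there are states $\sigma_{ab}$ with $z_{ab}=\lambda_{a,i_a,i_b}(\sigma_{ab})$ for all $a,b$. Its planted value is $\Gamma_j(r)$, where $r(a,b)$ is the report of $\sigma_{ab}$.
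\end{itemize}
There are at most $M$ planted inputs of each kind. An agent has $L$ check inputs $(a,i,q,z_{q-1},z_q)$, and by injectivity it is valid exactly when all of them are planted.

A \emph{team} is a tuple $(x_a)_{a\in T}$ with one agent of each role. Its verdict input lists the indices $i_a$ of the agents, and takes $z_{ab}$ to be the string $z_{i_b}$ of $x_a$. If the agents are valid, this input is planted, and $r(a,b)$ is the report of $x_a$ on the index of $x_b$.

\paragraph{References.} Encode inputs as elements of a binary field with $O(|T|^2w)$ bits per element. A \emph{hash} is a polynomial of degree less than $2M$ over this field. We keep $\log_2t$ bits of its value and read them as an element of $[t]$. A uniformly random hash takes independent uniform values on any $2M$ distinct inputs.

A \emph{reference} is a pair $(f,h)$ of hashes. An agent \emph{passes} this reference if $h$ equals $1$ on all of the agent's check inputs. The domain consists of all agents and all references. It may be padded with further points, which play no part.

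\paragraph{The distributions.} The \emph{kind} of a point is its role if it is an agent, and is ``reference'' if it is a reference. Give each role in $[k]$ weight $\alpha$, and every other kind weight $\beta$, where
\[
\alpha=\frac{\eta}{k-1}\le\frac1k,\qquad \beta=\frac{1-k\alpha}{|T|-k+1}\ge\frac{1-2\eta}{|T|}.
\]
The weights sum to $1$. Under each hypothesis, the forged roles have total weight $\eta$.

The class $\mcC_j$ has a distribution $\mcD_{j,\lambda,f}$ for each key $\lambda$ and each hash $f$ that takes the planted value on every planted verdict input. To sample from $\mcD_{j,\lambda,f}$, choose a kind that is not forged, with probability proportional to its weight.
\begin{itemize}
\item For a role, output the valid agent with that role, a uniform index, and all states equal to $(0,0)$.
\item For a reference, output $(f,h)$, where $h$ is a fresh hash, uniform subject to being $1$ on all planted check inputs.
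\end{itemize}
Valid agents pass every clean reference. A fixed invalid agent has a check input that is not planted, so it passes a random clean reference with probability at most $1/t$.

\subsubsection{An algorithm against $G$}

\begin{lemma}\label{lem:alg}
Let $\kappa=\delta\beta/(40(|V(G)|+|T|))$. There is an $n$, independent of $t$, such that for all large $t$ some $n$-sample algorithm solves the exclusion task with error at most $\delta$ against $(G,\eta')$-adversaries for all $\eta'\le\eta+\kappa$.
\end{lemma}

\begin{proof}
Let $\psi$ witness soundness. The algorithm takes $n/|V(G)|$ points from each source and does the following. If a step cannot be carried out, it answers arbitrarily.
\begin{enumerate}
\item If a role $a\in[k]$ has frequency less than $\alpha-3\kappa/k$ in some source, output $a$.
\item Pick a uniformly random reference from each source. For each common role $b$, pick a uniformly random agent $x_b$ of role $b$ from source $\psi(b)$. Read $f$ from one of the picked references.
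\item For each $a\in[k]$, fix an out-neighbor of $\psi(a)$. Let $S_a$ be the set of agents of role $a$ in source $\psi(a)$ that pass the reference picked from this out-neighbor.
\item Consider the teams formed by the agents $x_b$ and one member of each $S_a$. Call $x\in S_a$ \emph{safe} if $f$ differs from $a$ on the verdict input of every such team containing $x$. Output an $a\in[k]$ for which $S_a$ has no safe member.
\end{enumerate}

Let $j$ be the true hypothesis. The expected frequency of clean points of a non-forged kind is at least $1-2\kappa$ times its weight. We can therefore fix $n$ so that, with probability at least $1-\delta/4$, the following hold in every source:
\begin{itemize}
\item at most an $\eta+2\kappa$ fraction of the positions are corrupted;
\item clean agents of role $j$ are present, with frequency at least $\alpha-3\kappa/k$;
\item clean references, and clean agents of each common role, have frequency at least $\beta/2$.
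\end{itemize}
In that case Step 1 does not output $j$. If it outputs nothing, forged roles occupy at least an $\eta-3\kappa$ fraction of each source. Corrupted points of all other kinds then occupy at most a $5\kappa$ fraction. Each pick in Step 2 is thus corrupted with probability at most $10\kappa/\beta$, and all picks are clean except with probability $\delta/4$.

Next, take a corrupted position at a source $u$ and a clean position at a source $v$, where $(u,v)\in E(G)$. Given the set of corrupted positions, the two points are independent. The probability that the first is an invalid agent and the second is a reference that it passes is at most $1/t$. The probability that the first is a valid agent and the second is an agent on whose index it has a nonzero report is at most $t/L$. For large $t$, neither event occurs for any such pair, except with probability $2n^2/t\le\delta/2$.

Suppose that none of these failures occurs and that Step 4 is reached. Every member of every $S_a$ is valid, so $f$ returns the value of $\Gamma_j$ on each team. The set $S_j$ contains a clean agent $x$. In a team containing $x$, all genuine roles are held by clean agents, so its matrix of reports meets the soundness condition. Thus $x$ is safe, and the algorithm does not output $j$ in Step 4.

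Finally, Step 4 can be carried out. If every $S_a$ had a safe member, these members would form a team with some verdict $a\in[k]$, contradicting the safety of the member from $S_a$.
\end{proof}

\subsubsection{An attack for $H$}

\begin{lemma}\label{lem:attack}
Every algorithm with at most $t$ samples has error at least $\frac1k-\frac1t$ against $(H,\eta)$-adversaries.
\end{lemma}

\begin{proof}
Under hypothesis $j$, draw $\lambda$ uniformly, and then draw $f$ uniformly subject to its planted values. We give an adversary for which the sample is within total variation distance $1/t$ of a law that does not depend on $j$. Under that law, the algorithm outputs some $j\in[k]$ with probability at least $1/k$. It therefore errs with probability at least $1/k-1/t$ under that hypothesis, for some choice of $\lambda$ and $f$.

\paragraph{The adversary.} Using the shared random string, give each corrupted position a uniform forged role and a uniform index, all independently. The kinds of all positions, together with the indices of all agents, form the \emph{schedule}. The kinds are i.i.d.\ according to the weights, and the indices are i.i.d.\ uniform. So the law of the schedule does not depend on $j$, and the schedule is independent of the key and the hashes.

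A corrupted position at source $u$ knows the schedule at every source that $u$ sees. This includes $u$, as $H$ is loopless. The adversary fills the position with the valid agent whose run starts at $(0,0)$ and whose report on $q$ is
\begin{itemize}
\item $2$, if an agent with index $q$ is at source $u$;
\item otherwise $1$, if an agent with index $q$ is at a source that $u$ sees;
\item otherwise $0$.
\end{itemize}
At most $t$ of these reports are nonzero, so this agent exists.

\paragraph{What the sample reveals.} The indices are distinct except with probability $t^2/(2L)=1/(2t)$. Fix a schedule with distinct indices. Together with $j$, it determines the run of every agent. In each cell, at most one label appears in the sample, and we call that label \emph{open}. The open labels are independent uniform strings under every hypothesis. Fix them as well.

Call a planted input \emph{open} if all its labels are open. The open check inputs are exactly the check inputs of sampled agents, and their planted value is $1$. The open verdict inputs are exactly those of teams of sampled agents.

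Consider such a team, and let $\phi(a)$ be the source of its agent of role $a$. Its matrix of reports agrees with $r^\phi$ on every forged row. Its planted value is therefore $\Gamma_j(r^\phi)$, which does not depend on $j$ because the game is $H$-fooling.

The rest of the sample is determined by $f$ and the hashes $h_1,\dots,h_s$ in its $s\le t$ references. Let $\mcP$ be the conditional law of $(f,h_1,\dots,h_s)$. Let $\mcQ$ be the law in which these hashes are independent and uniform, subject to the planted values on \emph{open} verdict inputs for $f$ and on \emph{open} check inputs for each $h_i$. We have just seen that $\mcQ$ does not depend on $j$. It remains to show that $\TV(\mcP,\mcQ)\le1/(2t)$.

\paragraph{The other planted inputs are hidden.} For a key $\lambda$ consistent with the open labels, let $E_\lambda$ be the event that the hashes also take their planted values on the planted inputs that are not open. This imposes $e\le(t+1)M$ further constraints, where $e$ is the same for all such keys. Hence $\mcQ(E_\lambda)=t^{-e}$.

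Given $\lambda$, the hashes have law $\mcQ(\,\cdot\mid E_\lambda)$. So $\mcP$ has density $p=\E_\lambda[t^e\mathbf 1_{E_\lambda}]$ with respect to $\mcQ$, and
\[
\E_{\mcQ}[p^2]=\E_{\lambda,\lambda'}\big[t^{2e}\mcQ(E_\lambda\cap E_{\lambda'})\big],
\]
where $\lambda$ and $\lambda'$ are independent uniform keys consistent with the open labels.

Suppose that there is no cell in which $\lambda$ and $\lambda'$ share a label that is not open. An input names the cells of its labels, so the only inputs planted by both keys are the open ones. Each hash is constrained on at most $2M$ inputs in total. Thus $E_\lambda$ and $E_{\lambda'}$ are independent under $\mcQ$, and the quantity in brackets is $1$.

In the remaining case that quantity is at most $t^e$. A union bound over cells and pairs of states shows that this case has probability at most $|T|L(L+1)|\Sigma|^2/(2^w-1)\le M/(2^w-1)$. Therefore
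\[
\E_{\mcQ}[p^2]-1\le\frac{M\,t^{(t+1)M}}{t^{4tM}-1}\le\frac1{t^2},
\]
and Fact~\ref{fact:chi} finishes the proof.
\end{proof}

\paragraph{Choosing $t$.} Agents and references are described by $O(|T|^2Mw)=t^{O(|T|^2)}$ bits. Given a large domain $\mcX$, take the largest power of two $t$ for which they fit in $\mcX$. Then $t\ge(\log|\mcX|)^{\Omega(1/|T|^2)}$, and $1/t\le\delta$ once $\mcX$ is large enough. Also $\kappa\ge\delta(1-2\eta)/(40|T|(|V(G)|+|T|))$. Lemmas~\ref{lem:alg} and~\ref{lem:attack} now give the two parts of Definition~\ref{def:sep}. This proves Lemma~\ref{lem:compile} and Theorem~\ref{thm:hom-formal}.\qed

\section{Proof of Theorem~\ref{thm:k}: $k$ hypotheses need exactly $k+1$ sources}\label{sec:k}

\begin{theorem}[Formal version of Theorem~\ref{thm:k}]\label{thm:k-formal}
Let $k\ge2$, $\eta\in(0,\frac12)$, and $\eps\in(0,1)$.
\begin{enumerate}
\item If a task with $k$ hypotheses has an $n$-sample algorithm $\mcA$ with error at most $\delta$ in Huber's model with rate $\eta$, then it has a $\poly(n,2^k,1/\eps)$-sample algorithm with error at most $\delta+\eps$ against $(K_{k+1},\eta)$-adversaries.
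\item $K_{k+1}$ is $k$-separated from $K_k$. In particular, the separating task is solved with $O(1)$ samples in Huber's model.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}

By Lemma~\ref{lem:compile} it suffices to give a game. Let $T=\{0\}\cup[k]$, so that $0$ is the only common role. To define $\Gamma_j(r)$, call a pair $\{a,a'\}$ of distinct roles in $[k]$ a \emph{collision} if $a\ne j$ and $r(a,a')=2$.
\begin{itemize}
\item If there is a collision, output the least role that belongs to one.
\item Otherwise, let $a$ be the least role in $[k]\setminus\{j\}$ with $r(a,0)=2$, or let $a=j$ if there is none. Output $a+1$, cyclically in $[k]$.
\end{itemize}

For $K_{k+1}$-soundness, place the roles at distinct sources. Suppose that $r(a,j)=r(a,0)=0$ for all forged $a$. Then $j$ belongs to no collision, and the second case outputs $j+1$. So $\Gamma_j(r)\ne j$.

To see that the game is $K_k$-fooling, fix $\phi$. Under every hypothesis, the collisions of $r^\phi$ are exactly the pairs in $[k]$ that share a source. If there are none, the roles in $[k]$ occupy all $k$ sources, and exactly one of them shares its source with role $0$. The second case finds this role under every hypothesis.\qed

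\subsection{Moving mass between sources}\label{sec:transfer}

Let $A_j(x_1,\dots,x_n)$ be the probability that $\mcA$ outputs an element of $Y_j$ when given these points in random order. For a distribution $\mu$, let $F_j(\mu)=\E_{\mu^n}[A_j]$. The guarantee on $\mcA$ says that
\begin{equation}\label{eq:huber}
F_j\big((1-\eta)\mcD+\eta\mcE\big)\ge1-\delta\qquad\text{for all }\mcD\in\mcC_j\text{ and all }\mcE.
\end{equation}

Our algorithms take $m$ points from each source, build a distribution $\mu$ from them, and run $\mcA$ on $n$ independent draws from $\mu$. For a set $P$ of positions, write $\langle P\rangle$ for the measure that places mass $1/m$ on the point at each position of $P$. The following two properties can be checked without knowing $\mcD$.

\begin{definition}\label{def:transfer}
Fix $C\ge1$ and $\gamma\in(0,\frac14)$. Let $P,P'$ be sets of at most $m$ positions, and let $Q$ be a measure.
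\begin{itemize}
\item $P$ \emph{transfers to} $P'$ over $Q$ if each measure $W\le\langle P\rangle$ has a \emph{copy} $W'\le\langle P'\rangle$. This means that $|W'|=|W|$ and
\[
|F_j(W+R)-F_j(W'+R)|\le\gamma
\]
for all $j\in[k]$ and all measures $R\le C(\langle P\rangle+\langle P'\rangle+Q)$ of mass $1-|W|$.
\item $P$ \emph{supports} hypothesis $i$ over $Q$ if $F_i(\langle P\rangle+R)\ge1-\delta-\gamma$ for all measures $R\le CQ$ of mass $1-|P|/m$.
\end{itemize}
\end{definition}

Let $N=\lfloor(1-\eta-\frac{\gamma}{4n})m\rfloor$. If $m\ge4n^2/\gamma^3$, then $N\ge m/4$, and by Chebyshev's inequality a source has at least $N$ clean positions except with probability $\gamma$.

\begin{lemma}\label{lem:transfer}
Fix $\mcD\in\mcC_i$ and a measure $Q$ with $0<|Q|\le C$. Let $P$ and $P'$ be disjoint sets of $N$ positions that hold independent draws from $\mcD$. If $m\ge\poly(n,k,C,1/\gamma)$, then with probability at least $1-\gamma$, the set $P$ transfers to $P'$ over $Q$ and supports $i$ over $Q$.
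\end{lemma}

\begin{proof}
Let $\nu=\frac14(\mcU(P)+\mcU(P')+\mcD+Q/|Q|)$ and $\Lambda=8C^2$. Let $\mcM$ be the convex set of distributions $\mu\le\Lambda\nu$. It contains all the distributions in Definition~\ref{def:transfer}. For $\mu\in\mcM$ and a signed measure $\xi$, define
\[
d_{j,\mu}(x)=\E_{y\sim\mu^{n-1}}[A_j(x,y)],\qquad\|\xi\|=\sup_{j\in[k],\,\mu\in\mcM}|\xi(d_{j,\mu})|.
\]
Since $A_j$ is symmetric, differentiating $F_j$ along a segment gives
\begin{equation}\label{eq:lip}
|F_j(\mu)-F_j(\mu')|\le n\|\mu-\mu'\|\qquad\text{for }\mu,\mu'\in\mcM.
\end{equation}

\paragraph{Step 1: A short list approximates every $d_{j,\mu}$.} In this step $P$ and $P'$ are fixed, and distances are in $L_1(\nu)$. Set $\rho=\gamma/(100n)$, $s=\lceil16/\rho^2\rceil$, and $b=\lceil4\Lambda sn\rceil$. For a list $Z$ of points, let $\mcH(Z)$ consist of the functions
\[
x\mapsto\frac1s\sum_{l=1}^sA_j(x,y_l),\qquad j\in[k],\quad y_1,\dots,y_s\in Z^{n-1}.
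\]
There are at most $k|Z|^{sn}$ of them. A \emph{block} is a list of $b$ independent draws from $\nu$.

Fix $j$ and $\mu$. Rejection sampling turns draws from $\nu$ into draws from $\mu$, accepting each with probability $1/\Lambda$. By Markov's inequality, $b$ draws yield $s(n-1)$ acceptances with probability at least $3/4$. The function built from the first $s(n-1)$ accepted points has expected distance at most $1/\sqrt s\le\rho/4$ from $d_{j,\mu}$. So, with probability at least $1/2$, a block supplies a function within $\rho$ of $d_{j,\mu}$.

Now take any finite family of functions $d_{j,\mu}$ at pairwise distances greater than $2\rho$. A block approximates at least half of them in expectation, and each function that it supplies approximates at most one. The family therefore has size at most $2kb^{sn}$.

Fix a maximal such family, and let $Z$ consist of $\lceil\log_2(4kb^{sn}/\gamma)\rceil$ independent blocks. With probability at least $1-\gamma/2$, each member of the family is within $\rho$ of $\mcH=\mcH(Z)$. By maximality, \emph{every} $d_{j,\mu}$ is then within $3\rho$ of $\mcH$. Both $|Z|$ and $\log|\mcH|$ are at most $\poly(n,k,C,1/\gamma)$, regardless of $m$.

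\paragraph{Step 2: Both samples are representative for $\mcH$.} Drawing $Z$ reads at most $|Z|$ positions of $P\cup P'$, chosen independently of their contents. Conditioned on these positions and on $Z$, the other points are still i.i.d.\ from $\mcD$. Replacing the points that were read by fresh draws changes the empirical mean of a $[0,2]$-valued function by at most $2|Z|/N$.

Let $\mcG$ be the convex hull of $\mcH\cup-\mcH$. For large enough $m$, Fact~\ref{fact:uc} and Markov's inequality show that with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:rep}
\big|(\mcU(S)-\mcD)\big((g-\tau)_+\big)\big|\le\rho\qquad\text{for }S\in\{P,P'\},\ g\in\mcG,\ \tau\in[-1,1].
\end{equation}
Assume from now on that the conclusions of both steps hold.

\paragraph{Step 3: Duality.} Fix $W\le\langle P\rangle$, and let $W'$ range over the measures $W'\le\langle P'\rangle$ of mass $|W|$. For $g\in\mcG$, the maximum of $W'(g)$ is attained by filling the points with the largest values of $g$ first. With $\tau$ ranging over $[-1,1]$, this and \eqref{eq:rep} give
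\begin{align*}
\max_{W'}W'(g)&=\min_\tau\big\{\tau|W|+\langle P'\rangle((g-\tau)_+)\big\}\\
&\ge\min_\tau\big\{\tau|W|+\langle P\rangle((g-\tau)_+)\big\}-2\rho\ \ge\ W(g)-2\rho.
\end{align*}
By the minimax theorem, a single $W'$ has $W'(g)\ge W(g)-2\rho$ for all $g\in\mcG$. Since $\mcG=-\mcG$, we get $|(W-W')(g)|\le2\rho$ for all $g\in\mcH$.

As $W+W'\le4\nu$, Step 1 now yields $\|W-W'\|\le2\rho+12\rho\le\gamma/(2n)$. By \eqref{eq:lip}, $W'$ is a copy of $W$. Thus $P$ transfers to $P'$.

Taking $\tau=-1$ in \eqref{eq:rep} gives, in the same way, $\|\langle P\rangle-\frac Nm\mcD\|\le13\rho\le\gamma/(2n)$. Let $R\le CQ$ have mass $1-N/m$. The distribution $\frac Nm\mcD+R$ lies in $\mcM$. Its total variation distance from $(1-\eta)\mcD+\eta R/|R|$ is at most $1-\eta-\frac Nm\le\gamma/(2n)$. By \eqref{eq:lip} and \eqref{eq:huber},
\[
F_i(\langle P\rangle+R)\ge F_i\big(\tfrac Nm\mcD+R\big)-\tfrac\gamma2\ge1-\delta-\gamma.\qedhere
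\]
\end{proof}

\subsection{The upper bound}

Number the sources $0,\dots,k$, and let $S_l$ be the set of $m$ positions at source $l$. Let $\pi$ be the point mass at a fixed element of $\mcX$. Set
\[
C=2^k,\qquad\gamma=\eps/2^{k+2},\qquad Q_i=\pi+\sum_{l\in[k]\setminus\{i\}}\langle S_l\rangle.
\]
A \emph{certificate} for hypothesis $i$ is a pair of sets $P_i\subseteq S_0$ and $P_i'\subseteq S_i$ such that, over $Q_i$, the set $P_i$ transfers to $P_i'$ and supports $i$.

\paragraph{The true hypothesis has a certificate.} Let $i$ be true. Condition on the set of corrupted positions, the adversary's random string, and the clean points outside sources $0$ and $i$. This fixes $Q_i$, because no other source sees $0$ or $i$. Take $P_i$ and $P_i'$ to be the first $N$ clean positions of these two sources. By Lemma~\ref{lem:transfer}, they exist and form a certificate except with probability $3\gamma\le\eps/2$.

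\paragraph{The algorithm.} Let $J$ be the set of hypotheses that have a certificate, and fix a certificate for each. For $I\subseteq J$, let
\[
W_I=\big\langle\{p\in S_0:\ \text{for all }i\in J,\ \ p\in P_i\iff i\in I\}\big\rangle.
\]
For $i\in I$, let $W_I^i\le\langle P_i'\rangle$ be a copy of $W_I$ given by the certificate for $i$. Run $\mcA$ on the distribution
\[
\mu=|W_\emptyset|\,\pi+\sum_{\emptyset\ne I\subseteq J}W_I^{\min I}.
\]

\paragraph{The output is good for every certified hypothesis.} Fix $j\in J$. We change the terms of $\mu$ one at a time, in two phases.

First, for each $I\ni j$ with $i=\min I\ne j$, replace $W_I^i$ by $W_I$, and then immediately replace $W_I$ by $W_I^j$. During these two replacements there are fewer than $2^k$ other terms, each bounded by $\pi$ or by some $\langle P_l'\rangle$. Each is therefore bounded both by $\langle P_i'\rangle+Q_i$ and by $\langle P_j'\rangle+Q_j$. So the certificate for $i$ applies to the first replacement, and the certificate for $j$ to the second. Each changes $F_j$ by at most $\gamma$.

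Second, for each $I\ni j$, replace $W_I^j$ by $W_I$. The other terms are now each bounded by $\langle P_j\rangle+\langle P_j'\rangle+Q_j$, so each replacement again changes $F_j$ by at most $\gamma$.

After at most $3\cdot2^{k-1}$ replacements we reach $\langle P_j\rangle+R$, where $R$ is the sum of the terms with $j\notin I$. We have $R\le CQ_j$, and $P_j$ supports $j$. Hence
\[
F_j(\mu)\ge1-\delta-(3\cdot2^{k-1}+1)\gamma\ge1-\delta-\eps/2.
\]
The true hypothesis is in $J$ except with probability $\eps/2$, so the error is at most $\delta+\eps$. This completes the proof of Theorem~\ref{thm:k-formal}.\qed

\section{Proof of Theorem~\ref{thm:odd}: Odd cycles neutralize adaptivity in testing}

\begin{theorem}[Formal version of Theorem~\ref{thm:odd}]\label{thm:odd-formal}
Let $H$ be undirected, $\eta\in(0,\frac12)$, and $\eps\in(0,1)$.
\begin{enumerate}
\item Suppose that $H$ has a cycle of odd length $\ell$. If a task with two hypotheses has an $n$-sample algorithm $\mcA$ with error at most $\delta$ in Huber's model with rate $\eta$, then it has a $\poly(n,\ell,1/\eps)$-sample algorithm with error at most $\delta+\eps$ against $(H,\eta)$-adversaries.
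\item If $H$ is bipartite, then $K_3$ is $2$-separated from $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
A bipartite graph has a homomorphism to $K_2$. The second part therefore follows from Fact~\ref{fact:hom} and Theorem~\ref{thm:k-formal} with $k=2$.

For the first part, we use Section~\ref{sec:transfer} with $C=3$ and $\gamma=\eps/(2\ell)$. Let $S_0,\dots,S_{\ell-1}$ be the sets of positions at the sources around the cycle, and put $S_\ell=S_0$. As before, $\pi$ is a fixed point mass.

\paragraph{Certificates.} A certificate for hypothesis $1$ consists of sets $P_l\subseteq S_l$ for $l=0,2,\dots,\ell-1$ such that:
\begin{itemize}
\item over $\pi+\langle S_1\rangle$, the set $P_0$ supports hypothesis $1$ and transfers to $P_2$;
\item for $l=2,4,\dots,\ell-3$, the set $P_l$ transfers to $P_{l+2}$ over $\pi+\langle S_{l+1}\rangle+\langle P_0\rangle$.
\end{itemize}
A certificate for hypothesis $2$ is defined in the same way, going around the cycle in the opposite direction. It consists of sets $P_\ell,P_{\ell-2},\dots,P_1$, with $P_\ell$ in the place of $P_0$.

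Suppose that hypothesis $1$ is true; the other case is symmetric. For even $l$, let $P_l$ be the first $N$ clean positions of $S_l$. Source $l+1$ sees neither source $l$ nor source $l+2$. So, given the set of corrupted positions, each measure over which a transfer is required is independent of the two sets involved. By Lemma~\ref{lem:transfer} and a union bound, these sets exist and form a certificate except with probability $\ell\gamma$.

\paragraph{The algorithm.} If neither hypothesis has a certificate, answer arbitrarily. If only hypothesis $1$ has one, run $\mcA$ on $\langle P_0\rangle+(1-|P_0|/m)\pi$, on which $F_1\ge1-\delta-\gamma$. Treat hypothesis $2$ likewise.

If both have certificates, note that $P_0$ and $P_\ell$ lie in the same source, and put
\[
W_0=\langle P_0\setminus P_\ell\rangle,\qquad W_\ell=\langle P_\ell\setminus P_0\rangle,\qquad R_0=\langle P_0\cap P_\ell\rangle+\big(1-\tfrac{|P_0\cup P_\ell|}m\big)\pi.
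\]
The first certificate gives successive copies $W_2,W_4,\dots,W_{\ell-1}$, starting from $W_0$. The second gives successive copies $W_{\ell-2},\dots,W_1$, starting from $W_\ell$. Define the distributions
\[
\mu_l=R_0+W_l+W_{l+1},\qquad l=0,\dots,\ell-1,
\]
and run $\mcA$ on $\mu_0$.

\paragraph{Correctness.} We have $\mu_0=\langle P_0\rangle+R$ with $R\le\pi+\langle S_1\rangle$, so $F_1(\mu_0)\ge1-\delta-\gamma$. Symmetrically, $F_2(\mu_{\ell-1})\ge1-\delta-\gamma$.

Passing from $\mu_l$ to $\mu_{l+1}$ exchanges $W_l$ and $W_{l+2}$, one of which is a copy of the other. The remainder $R_0+W_{l+1}$ is at most $\pi+\langle S_{l+1}\rangle+\langle P_0\cap P_\ell\rangle$, which the relevant certificate allows. Each step thus changes $F_2$ by at most $\gamma$, and $F_2(\mu_0)\ge1-\delta-\ell\gamma$.

So whenever the true hypothesis has a certificate, the output is correct with probability at least $1-\delta-\ell\gamma$. The total error is at most $\delta+2\ell\gamma=\delta+\eps$.
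\end{proof}

\end{document}
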